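\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\re}{\operatorname{Re}}

\title{Weak admissibility with $d$ orderings:\\ sums and products of HODLR matrices in $d$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak admissibility compresses every off-diagonal block of a matrix and leads to simple fast direct solvers. In dimension $d>1$, however, its ranks grow like a power of the number $N$ of points. We show that this growth disappears if $d$ orderings of the points are used. Fix $d$, take $N$ points in the unit cube with inverse-polynomial separation, and take a kernel that is uniformly analytic away from the diagonal. To any inverse-polynomial accuracy, the kernel matrix is a \emph{sum} of $d$ permuted HODLR matrices of polylogarithmic rank. If the matrix has bounded norm and uniformly positive definite Hermitian part, it is also a \emph{product} of $d$ such matrices. The factors and their inverses can be computed in $N\operatorname{polylog}N$ arithmetic operations. For sums the number $d$ is optimal. On a uniform grid, at inverse-polynomial accuracy, and for singular kernels such as $1/r$, $\log r$ and $e^{-r}$, any $d-1$ summands need rank $N^{\Omega(1)}$, however the orderings are chosen. For $\log r$ and $r^\alpha$ ($\alpha<2$, $\alpha\neq0$) on the grid at accuracy $N^{-3}$, the best rank with $m\in\{1,2\}$ summands, $m<d$, is $N^{1-m/d}$ up to logarithmic factors. This determines all the exponents in two and three dimensions.
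\end{abstract}

\section{Introduction}
Hierarchical representations of dense kernel matrices come in two kinds. \emph{Strong} admissibility compresses only the interactions of well-separated clusters. It has small ranks in every fixed dimension, but the format is not preserved by exact inversion. \emph{Weak} admissibility \cite{HKK} compresses the interaction of any two disjoint clusters. The resulting hierarchically off-diagonal low-rank (HODLR) matrices can be multiplied and inverted exactly by short recursions \cite{AD,Hack}. Their ranks, however, are small only for essentially one-dimensional problems.

Khan, Kandappan and Ambikasaran \cite{KKA} asked what weak admissibility should mean in $d$ dimensions. They bound the rank of two cubes sharing a $d'$-dimensional face by $N^{d'/d}$ times logarithmic factors, and they note that a shared \emph{vertex} costs only logarithms. Their HODLR$d$D format therefore compresses far-field and vertex-sharing pairs. It gives a fast matrix-vector product, but it leaves the other neighbours uncompressed, so the HODLR inversion formulas do not apply. They close with the hope that the low rank of nearby interactions will lead to direct solvers.

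We keep the original condition, in which \emph{all} off-diagonal blocks have low rank, and give up the use of a single ordering. The faces of $m$ suitably shifted trees meet in sets of dimension $d-m$. For $m=d$ only vertices remain, and vertices are harmless. This gives
\[
 K\approx A_1+\dots+A_d ,
\]
where each $A_i$ is an ordinary HODLR matrix in its own ordering. For bounded, uniformly accretive matrices, such as many discretized equations of the second kind, we also obtain
\[
 K\approx H_1H_2\cdots H_d,\qquad K^{-1}\approx H_d^{-1}\cdots H_2^{-1}H_1^{-1},
\]
again with HODLR factors. Finally, a topological argument shows that for the usual singular kernels no sum of $d-1$ terms has small rank.

\section{Existing works and what is new}
\emph{Weak admissibility in higher dimensions.} The formats of \cite{KKA} and their nested and hybrid refinements \cite{KA1,KA2} use one cluster tree. They change either the set of compressed blocks or the bases. Xia \cite{Xia} instead stores the large off-diagonal factors in a second hierarchical layer. Our representations differ in two ways.
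\begin{itemize}
\item Each term or factor is a plain HODLR matrix, and the dimension enters through the number of orderings.
\item The rank bounds of \cite{KKA} are upper bounds for prescribed blocks. Our lower bounds hold for all orderings and allow cancellation between the terms.
\end{itemize}
We know of no earlier determination of the number of HODLR summands, and of no earlier factorization into $d$ HODLR matrices.

\emph{Direct solvers.} The inverse fast multipole method \cite{IFMM} and strong recursive skeletonization \cite{MHDY} work with strong admissibility. Their complexity estimates assume that the fill-in stays compressible. Sch\"afer, Sullivan and Owhadi \cite{SSO} prove near-linear complexity for a sparse Cholesky factorization when the kernel is an elliptic Green's function. Their result covers ill-conditioned matrices, and ours does not. Ours needs no differential equation and no symmetry. Its ingredients are wavelet bases as in \cite{BCR,TW}, the decay of inverses of band matrices \cite{DMS}, and a multicolour ordering as in \cite{SSO}. Regrouping local operations into a few block-diagonal layers is familiar at a single scale from quantum simulation \cite{HHKL}. Here all scales are regrouped at once.

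\emph{Tree covers.} Shifted quadtrees of the kind used below are due to Chan \cite{Chan}. The number $d$ has recently appeared in a related geometric problem, that of approximating Euclidean distances by a few trees with bounded stretch. Two trees suffice in the plane \cite{BKT}, and Chervonenkis and Kupavskii \cite{CK} proved that the minimum in $\R^d$ is $d$. The lower bound is also proved in \cite{ETC}, by removing one tree at a time. Our Lemma~\ref{lem:order} is a relative of these constructions, and our lower bound also treats one ordering at a time. It is not a consequence of the results on tree covers, because an ordering with small ranks is not assumed to preserve distances or to have small clusters. We use a quantitative form of Gromov's sweep-out argument \cite{Gr83} and of the finite union theorem for asymptotic dimension \cite{BD}.

\medskip
\noindent\fbox{\textbf{\emph{Main contributions}}}
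\begin{enumerate}
\item Every strongly admissible $\mathcal H$-matrix is exactly a sum of $d$ HODLR matrices. The rank grows only by the square of the tree depth.
\item Every bounded, uniformly accretive $\mathcal H$-matrix is close to a product of $d$ HODLR matrices. This gives a black-box direct solver with proved rank and cost bounds.
\item For singular kernels on a grid, sums of $d-1$ terms need polynomial rank. For power and logarithmic kernels we find the exact exponents with one and two terms.
\end{enumerate}
\textbf{\emph{Outline.}} Section~\ref{sec:pre} fixes notation and states the theorems. Sections~\ref{sec:sum} and~\ref{sec:prod} treat sums and products. Section~\ref{sec:low} proves the lower bounds and tabulates the results for $d\le4$.

\section{Preliminaries}\label{sec:pre}
The dimension $d$ is fixed. The constants $C,c>0$ depend only on $d$ and, when a kernel is involved, on the kernel. Matrices are complex and $\norm{\cdot}$ is the spectral norm. We write $|x-y|$ for the Euclidean distance. All other distances, diameters and neighbourhoods refer to the maximum norm.

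\begin{itemize}
\item \textbf{Points.} $P\subset[0,1)^d$ consists of $N\ge2$ points at mutual distance at least $2^{-L}$, with $L\ge1$ an integer. Thus $N\le2^{dL}$. We call $P$ \emph{$h$-dense} if every point of $[0,1]^d$ is within $h$ of $P$. The \emph{uniform grid} $\{0,\frac1n,\dots,\frac{n-1}n\}^d$ has $N=n^d$ and $L=\lceil\log_2n\rceil$, and it is $\frac1n$-dense.
\item \textbf{Matrices.} Rows and columns are indexed by $P$, and $A(X,Y)$ is the submatrix on the points in $X$ and $Y$. A matrix is \emph{supported in} $B$ if it vanishes outside $B\times B$.
\item \textbf{Blocks.} A \emph{cube of level} $j$, $0\le j\le L$, is a half-open dyadic cube of side $2^{-j}$. Two cubes of one level are \emph{adjacent} if their closures meet. The pair $(Q,Q')$ is a \emph{far block} if the cubes are not adjacent but their parents are. It is a \emph{near block} if they are adjacent and of level $L$. These blocks partition $P\times P$, and near blocks have at most one entry.
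\item \textbf{$\mathcal H$-matrix.} $A$ is an \emph{$\mathcal H$-matrix of rank} $k\ge1$ if every far block has rank at most $k$. We assume that the far blocks are given in factored form.
\item \textbf{Accretivity.} For $\kappa\ge1$, $A$ is \emph{$\kappa$-accretive} if $\norm A\le\kappa$ and $\re(v^*Av)\ge\kappa^{-1}\norm v^2$ for all $v$. Then $\norm{A^{-1}}\le\kappa$.
\item \textbf{Kernel matrix.} $K(x,y)=F(x,y)$ for $x\ne y$. The diagonal is arbitrary.
\end{itemize}

\begin{definition}
A \emph{cut} of an ordering $\pi$ of $P$ splits $P$ into an initial segment $I$ and its complement $J$. The \emph{cut rank} of $A$ in $\pi$ is the largest rank of $A(I,J)$ or $A(J,I)$ over all cuts. The \emph{HODLR rank} is the largest rank of a block between two siblings when the ordered list is bisected recursively.
\end{definition}
The cut rank is also known as the quasiseparable order \cite{EG}. Each sibling block lies in a cut block, and each cut block is a sum of pieces of at most $\lceil\log_2N\rceil$ sibling blocks. Hence
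\[
 \text{HODLR rank}\ \le\ \text{cut rank}\ \le\ \lceil\log_2N\rceil\cdot\text{HODLR rank}.
\]
We state all results for the cut rank. The upper bounds hold verbatim for the HODLR rank, and the lower bounds lose one logarithm.

Put $\phi_\alpha(r)=r^\alpha$ for $\alpha\neq0$ and $\phi_0(r)=\log r$. The upper bounds use the first of the following assumptions, and Theorem~\ref{thm:low} uses the second.
\begin{itemize}
\item[(K1)] \textbf{Uniform analyticity.} There are $\varrho>1$ and $\beta\ge0$ with the following property. For every far block $(Q,Q')$ of any level $j$ and every $x\in Q$, the function $F(x,\cdot)$ extends analytically to the product of the Bernstein ellipses of parameter $\varrho$ around the edges of $Q'$. It is bounded there by $C2^{\beta j}$.
\item[(K2)] \textbf{Singularity.} There are $\alpha<2$, $\eta>0$ and $c_0,c_1\in\C$ with $c_1\ne0$ such that, uniformly as $|x-y|\to0$,
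\[
F(x,y)=c_0+c_1\phi_\alpha(|x-y|)+O(|x-y|^{\alpha+\eta}).
\]
\end{itemize}
Both hold for the eight test kernels of \cite{KKA}. With $r=|x-y|$ these are $1/r$, $\log r$, $e^{ir}/r$, $H_2^{(1)}(r)$, $r$, $\sin r$, $(1+r)^{-1/2}$ and $e^{-r}$, and they have $\alpha=-1,0,-1,-2,1,1,1,1$.

Under (K1), tensor Chebyshev interpolation of degree $q$ approximates each far block with entrywise error $C2^{\beta L}\varrho^{-q}$; see \cite{KKA}. Since $N\le2^{dL}$, for $0<\epsilon<1$ there is an $\mathcal H$-matrix $\tilde K$ with
\begin{equation}\label{eq:cheb}
 \norm{K-\tilde K}\le\epsilon,\qquad k\le C\bigl(L+\log(1/\epsilon)\bigr)^d .
\end{equation}

Set $\Gamma_d=L^2$ and $\Gamma_m=2^{(d-m)L}$ for $1\le m<d$. On the uniform grid $\Gamma_m\le CN^{1-m/d}$ for $m<d$. The orderings $\pi_1,\dots,\pi_d$ below depend only on $P$. They are defined in Section~\ref{sec:sum}.

\begin{tcolorbox}[colback=white,colframe=black!75,title=Main theorems]
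\begin{theorem}[Sums]\label{thm:sum}
Let $1\le m\le d$. Every $\mathcal H$-matrix of rank $k$ equals $A_1+\dots+A_m$, where $A_i$ has cut rank at most $Ck\Gamma_m$ in $\pi_i$.
\end{theorem}
\begin{theorem}[Products]\label{thm:prod}
Let $1\le m\le d$ and $0<\epsilon<1$, and let $A$ be a $\kappa$-accretive $\mathcal H$-matrix of rank $k$. There are invertible matrices $H_1,\dots,H_m$ with
\[
 H_1\cdots H_m=(I+E)A,\qquad\norm E\le\epsilon,
\]
such that $H_i$ and $H_i^{-1}$ have cut rank at most $CkLs^d\Gamma_m$ in $\pi_i$. Here $s\le C\kappa^4\log(2\kappa L/\epsilon)$. For $m=d$, given $\kappa$, the HODLR forms of all $H_i^{\pm1}$ can be computed in $CN(kLs)^{C}$ operations of exact arithmetic.
\end{theorem}
\begin{theorem}[Fewer than $d$ terms]\label{thm:low}
Let $d\ge2$, let $F$ satisfy \textup{(K2)}, and let $P$ be $h$-dense. Suppose that $A_1,\dots,A_{d-1}$ have cut rank at most $p$, each in an arbitrary ordering, and that all entries of $K-\sum A_i$ have modulus at most $\epsilon$. If $h+\epsilon\le c$, then $p\ge(h+\epsilon)^{-c}$.
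\end{theorem}
\begin{theorem}[One or two terms]\label{thm:sharp}
Let $m\in\{1,2\}$ with $m<d$. Let $F(x,y)=\phi_\alpha(|x-y|)$ with $\alpha<2$, and let $P$ be the uniform grid with $N\ge C$. Suppose that $A_1,\dots,A_m$ have cut rank at most $p$, each in an arbitrary ordering, and that all entries of $K-\sum A_i$ have modulus at most $N^{-3}$. Then $p\ge cN^{1-m/d}/\log^dN$.
\end{theorem}
\end{tcolorbox}

\begin{corollary}\label{cor}
Let $F$ satisfy \textup{(K1)}, and let $L$ and $\log(1/\epsilon)$ be $O(\log N)$. Then $K$ is within $\epsilon$ of a sum of $d$ permuted HODLR matrices of rank $O(\log^{d+2}N)$. If $K$ is $\kappa$-accretive with $\kappa=O(1)$, then it is within $\epsilon$ of a product of $d$ permuted HODLR matrices of rank $O(\log^{2d+3}N)$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:sum} and~\ref{thm:prod} to $\tilde K$ in \eqref{eq:cheb}. In the second case use the tolerance $\epsilon/(4\kappa)$ in both \eqref{eq:cheb} and Theorem~\ref{thm:prod}, and note that $\tilde K$ is $2\kappa$-accretive.
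\end{proof}

\begin{remark}
Multiplying $F$ by a constant quadrature weight at most $1$ preserves (K1), and the diagonal is free. So the corollary covers matrices $I+wK$ from equations of the second kind whenever they are accretive, for instance when $\norm{wK}\le\frac12$.
\end{remark}

\section{Sums of $d$ HODLR matrices}\label{sec:sum}
For $1\le i\le d$ and $-1\le\ell\le L$, the \emph{cells of tree $i$ at level $\ell$} are the sets
\[
 -\tfrac{2i}{2d+1}(1,\dots,1)+2^{-\ell}\bigl(z+[0,1)^d\bigr),\qquad z\in\mathbb Z^d .
\]
The cells of one tree are nested. A single cell of level $-1$ contains $P$, and a cell of level $L$ contains at most one point. Let $\pi_i$ be a depth-first (Morton) ordering of tree $i$, so that the points of each cell are consecutive.

The hyperplanes bounding the cells are called \emph{walls}. For $i\ne i'$, the odd number $2d+1$ does not divide $2^{\ell+1}(i-i')$. Therefore
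\begin{equation}\label{eq:walls}
 \text{parallel level-$\ell$ walls of different trees are at least } 2^{-\ell}/(2d+1)\text{ apart.}
\end{equation}
A subset of $P$ \emph{straddles} a cut if it has points on both sides.

\begin{lemma}\label{lem:order}
Let $1\le m\le d$ and $\lambda,\nu\ge1$. Consider a family of subsets of $P$, each carrying a level $j\in\{0,\dots,L\}$. Suppose that the members of level $j$ have diameter at most $\lambda2^{-j}$, and that every axis-parallel cube of side $\lambda2^{-j}$ meets at most $\nu$ of them. Then the family splits into classes $1,\dots,m$ such that every cut of $\pi_i$ is straddled by at most $C\nu\Gamma_m$ members of class $i$.
\end{lemma}
\begin{proof}
Members with fewer than two points straddle nothing and may be put in any class. For another member $B$, let $\ell_i(B)<L$ be the largest level at which $B$ lies in a single cell of tree $i$. Put $B$ in a class $i\le m$ for which $\ell_i(B)$ is largest. Call the corresponding cell the \emph{home} of $B$.

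Fix a cell $R$ of level $\ell$ in tree $i$. We claim that it is the home of at most
\begin{equation}\label{eq:home}
 C\nu\,(1+2^{j-\ell})^{d-m}
\end{equation}
members of class $i$ and level $j$. If $\lambda2^{-j}\ge2^{-\ell-1}/(2d+1)$, then $C$ cubes of side $\lambda2^{-j}$ cover $R$, and the claim follows.

Otherwise let $B$ be such a member. By the choice of its class, $B$ lies in no single level-$(\ell+1)$ cell of any of the $m$ trees. So its bounding box meets a level-$(\ell+1)$ wall of each tree. By \eqref{eq:walls}, no two of these $m$ walls are parallel. Hence the box meets their intersection, which is an axis-parallel flat of dimension $d-m$. At most $C$ such flats meet $\overline R$. The $\lambda2^{-j}$-neighbourhood of the part of one flat in $\overline R$ is covered by $C(1+2^{j-\ell})^{d-m}$ cubes of side $\lambda2^{-j}$. This proves \eqref{eq:home}.

If a member of class $i$ straddles a cut of $\pi_i$, so does its home. At most one cell of each level straddles a given cut. Summing \eqref{eq:home} over $\ell$ and $j$ gives $C\nu L^2$ for $m=d$, and $C\nu2^{(d-m)L}$ for $m<d$.
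\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Apply the lemma to the sets $(Q\cup Q')\cap P$, where $(Q,Q')$ runs over the far and near blocks. We may take $\lambda=4$ and $\nu=C$. Let $A_i$ consist of the blocks of class $i$. A block contributes to a cut of $\pi_i$ only if its set straddles the cut, and then it contributes rank at most $k$.
\end{proof}

\section{Products of $d$ HODLR matrices: a black-box direct solver}\label{sec:prod}
We prove Theorem~\ref{thm:prod} in two stages. First we write $A$, up to the error $E$, as a product of local low-rank updates of the identity, ordered from fine to coarse. Then we sort these updates into $m$ groups.

\subsection{A basis with local interactions}
For a cube $Q$, let $\C^Q$ be the space of vectors supported in $Q\cap P$. Consider all far blocks whose row cube or column cube is $Q$ or an ancestor of $Q$. Restrict to $Q$ the columns of the corresponding left or right factors, and let $\Vc_Q\subset\C^Q$ be their span. Then $\dim\Vc_Q\le CkL$. Let $\Nc_Q$ be the orthogonal complement of $\Vc_Q$ in $\C^Q$.

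If $Q$ has level $j$ and $v\in\Nc_Q$, then the far blocks of $A$ and $A^*$ of level at most $j$ annihilate $v$. All other blocks connect $Q$ only to cubes adjacent to it. Hence
\begin{equation}\label{eq:local}
 v\in\Nc_Q\quad\Longrightarrow\quad Av\text{ and }A^*v\text{ are supported in the cubes adjacent to }Q .
\end{equation}
If $Q'$ is a child of $Q$, then $\Vc_Q$ restricts into $\Vc_{Q'}$, so $\Nc_{Q'}\subset\Nc_Q$. Put $\Wc_Q=\Nc_Q$ at level $L$. At the other levels put
\[
 \Wc_Q=\Nc_Q\ominus\bigoplus_{Q'}\Nc_{Q'}=\Bigl(\bigoplus_{Q'}\Vc_{Q'}\Bigr)\ominus\Vc_Q ,
\]
where $Q'$ runs over the children. Then $\dim\Wc_Q\le CkL$. The root has $\Vc_Q=0$, so $\C^P$ is the orthogonal sum of all the spaces $\Wc_Q$.

\subsection{Factorization into local updates}
Put
\[
 M=3^d(L+1),\qquad s=\bigl\lceil2\kappa^4\log(4\kappa^2M/\epsilon)\bigr\rceil .
\]
At each level $j$, tile space by half-open \emph{supercells} $S$ of side $s2^{-j}$, each a union of level-$j$ cubes. Discard those that contain no point of $P$. Colour the supercells by their integer position modulo $3$. The concentric dilates $3S$ of supercells of one colour are then disjoint.

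A \emph{stage} is a pair consisting of a level and a colour. Number the stages $n=1,\dots,M$ from level $L$ down to level $0$. For a supercell $S$ of level $j$, let $\Theta_S$ be the orthogonal projector onto the sum of the $\Wc_Q$ over the level-$j$ cubes $Q\subset S$. Let $\Pi_n$ be the sum of the $\Theta_S$ over the first $n$ stages, and define
\[
 A^{(n)}=\Pi_nA\Pi_n+(I-\Pi_n).
\]
Then $A^{(0)}=I$ and $A^{(M)}=A$, and every $A^{(n)}$ is $\kappa$-accretive.

Fix a stage $n$ of level $j$. The projectors $\Pi_{n-1}$ and $\Pi_n$ are block diagonal with respect to the level-$j$ cubes. Their ranges lie in the sum of the spaces $\Nc_Q$ of that level. By \eqref{eq:local}, $A^{(n-1)}$ couples only adjacent level-$j$ cubes. Moreover
\[
 \Delta_n:=A^{(n)}-A^{(n-1)}=\sum_S\Delta_S,\qquad
 \Delta_S=\Theta_S(A-I)\Pi_n+\Pi_{n-1}(A-I)\Theta_S ,
\]
where $S$ runs over the supercells of stage $n$. Each $\Delta_S$ has rank at most $CkLs^d$ and is supported within one cube of $S$.

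Let $G_n=I-\kappa^{-3}A^{(n-1)}$. Accretivity gives $\norm{G_n}^2\le1-2\kappa^{-4}+\kappa^{-4}=1-\kappa^{-4}$. Define
\[
 B_n=\kappa^{-3}\sum_{q=0}^{s-1}G_n^q,\qquad U_S=B_n\Delta_S,\qquad \Lambda_n=I+B_n\Delta_n .
\]
The matrix $B_n$ has bandwidth at most $s-1$, counted in level-$j$ cubes. So $U_S$ is supported in $3S$, and its rank is at most $CkLs^d$. These supports are disjoint within a stage. Hence $\Lambda_n$ is the product of the commuting \emph{updates} $I+U_S$ of stage $n$.

Since $A^{(n-1)}B_n=I-G_n^s$, we have
\[
 A^{(n-1)}\Lambda_n=A^{(n)}-G_n^s\Delta_n=(I+E_n)A^{(n)},\qquad
 \norm{E_n}\le e^{-s/(2\kappa^4)}\cdot2\kappa\cdot\kappa\le\frac{\epsilon}{2M}.
\]
By induction on $n$,
\begin{equation}\label{eq:layers}
 \Lambda_1\cdots\Lambda_M=(I+E_1)\cdots(I+E_M)A=:(I+E)A,\qquad\norm E\le e^{\epsilon/2}-1\le\epsilon .
\end{equation}
In particular every update is invertible. Its inverse differs from $I$ by a matrix of the same rank, again supported in $3S$.

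\subsection{Sorting the updates}
Let $S^+$ be the concentric dilate of $S$ by the factor $3+12\cdot3^d$. The sets $S^+\cap P$ satisfy the hypotheses of Lemma~\ref{lem:order} with $\lambda=Cs$ and $\nu=C$. Give each update the class of its set.

Let $\Lambda_{i,n}$ be the product of the updates of class $i$ in stage $n$. Let $J_{i,n}$ be the product, in the order of the stages, of all updates of class at least $i$ in stages $1,\dots,n$. Thus $J_{m+1,n}=J_{i,0}=I$. Define
\[
 H_i=J_{i,M}J_{i+1,M}^{-1}.
\]
The product $H_1\cdots H_m$ telescopes to $J_{1,M}$, which is the matrix in \eqref{eq:layers}. Updates of one stage commute, so
\[
 J_{i,n}J_{i+1,n}^{-1}=\bigl(J_{i,n-1}J_{i+1,n-1}^{-1}\bigr)\bigl(J_{i+1,n-1}\Lambda_{i,n}J_{i+1,n-1}^{-1}\bigr).
\]
It follows that
\begin{equation}\label{eq:Hi}
 H_i=\prod_{n=1}^M\Bigl(I+\sum_S U'_S\Bigr),\qquad U'_S=J_{i+1,n-1}\,U_S\,J_{i+1,n-1}^{-1},
\end{equation}
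where $S$ runs over the supercells of class $i$ in stage $n$.

The key point is that $U_S$ is conjugated only by updates of its own level $j$ or of finer levels. Any selection of updates from one stage of level $j'$ couples only points within distance $3s2^{-j'}$. So $J_{i+1,n-1}^{\pm1}$ couples only points within distance
\[
 3^d\sum_{j'\ge j}3s2^{-j'}\le6\cdot3^d s2^{-j}.
\]
Therefore $U_S'$ is supported in $S^+$, and it has the same rank as $U_S$.

For a fixed cut, the identity $(XY)_{12}=X_{11}Y_{12}+X_{12}Y_{22}$ shows that off-diagonal ranks are subadditive under multiplication. By Lemma~\ref{lem:order}, at most $C\Gamma_m$ of the sets $S^+\cap P$ of class $i$ straddle a given cut of $\pi_i$. So $H_i$ has cut rank at most $CkLs^d\Gamma_m$. The same argument applies to the partial products in \eqref{eq:Hi}, and to $H_i^{-1}$.

\subsection{Cost of the factorization}
Let $m=d$, and call a quantity \emph{small} if it is at most $C(kLs)^{C}$. For a supercell $S$, let $N_S$ be the number of points in $2S^+$. The sets $2S^+$ of one level have bounded overlap, so $\sum_SN_S\le CNL$.
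\begin{enumerate}
\item Orthonormal bases of $\Vc_Q$ and $\Wc_Q$ are found by QR factorizations with $CkL$ columns. The cost per level is $N$ times a small factor.
\item In a stage of level $j$, the projectors are sums of low-rank blocks on cubes of level at least $j$. On their ranges, $A$ and $A^*$ act only through near blocks and far blocks of level greater than $j$. Thus each product with a vector needed to form $U_S$ costs $N_S$ times a small factor. A small number of such products gives $U_S$ in factored form, and the Woodbury formula inverts $I+U_S$.
\item To get $U'_S$ in factored form, apply the earlier updates, or their inverse adjoints, to the factors of $U_S$. Only updates supported in $2S^+$ act nontrivially, and the cost is again $N_S$ times a small factor.
\item A sibling block of $I+\sum_SU_S'$ is represented by the restricted factors of those $U_S'$ whose supports meet both siblings. This gives HODLR forms of small rank for the $M$ factors in \eqref{eq:Hi}, and likewise for their inverses. Multiply them by the standard HODLR recursion \cite{Hack}, and recompress each result to its exact rank. All partial products have small rank, so each multiplication costs $N$ times a small factor.
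\end{enumerate}
This completes the proof of Theorem~\ref{thm:prod}. \qed

\begin{remark}
The vector $\tilde x=H_d^{-1}\cdots H_1^{-1}b$ satisfies $\norm{A\tilde x-b}\le\frac{\epsilon}{1-\epsilon}\norm b$. Also $\prod_S\det(I+U_S)=\det(I+E)\det A$, which gives the determinant to relative accuracy $O(N\epsilon)$ when $N\epsilon\le1$.
\end{remark}

\section{Rank growth with fewer than $d$ orderings}\label{sec:low}
Call $X,Y\subset P$ \emph{separated} in an ordering if they lie on opposite sides of a cut. Suppose that they are separated in each of $m$ orderings, and that $A_i$ has cut rank at most $p$ in the $i$th. Then
\begin{equation}\label{eq:sep}
 \operatorname{rank}\,(A_1+\dots+A_m)(X,Y)\le mp .
\end{equation}
We shall find such sets that come close to each other in many places.

\subsection{Close pairs force large rank}
The following estimate uses Gaussian mixtures in the manner of \cite{NW}.

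\begin{lemma}\label{lem:pairs}
Let $\alpha<2$. There are $C_0,c>0$, depending only on $\alpha$, with the following property. Let $x_l,y_l\in\R^d$, $1\le l\le T$, satisfy $0<|x_l-y_l|\le\delta$ and $|x_l-x_{l'}|\ge\sigma$ for $l\ne l'$. Suppose that
\begin{itemize}
\item[(i)] $\sigma\ge C_0\delta T$, or
\item[(ii)] $\sigma\ge C_0\delta\log(2T)$ and $y_l-x_l=v$ does not depend on $l$.
\end{itemize}
Then every unit vector $a\in\C^T$ with $\sum a_l=0$ satisfies
\[
 \Bigl|\sum_{l,l'}\bar a_la_{l'}\,\phi_\alpha(|x_l-y_{l'}|)\Bigr|\ge c\Bigl(\frac{\sigma^2}{\log 2T}\Bigr)^{\alpha/2}.
\]
\end{lemma}
\begin{proof}
Put $g(t)=\sum\bar a_la_{l'}e^{-t|x_l-y_{l'}|^2}$. For $\alpha<0$, for $\alpha=0$ and for $0<\alpha<2$, the function $\phi_\alpha(r)$ is a nonzero constant multiple of the integral over $t>0$ of
\[
 e^{-tr^2}t^{-1-\alpha/2},\qquad(e^{-tr^2}-e^{-t})\,t^{-1},\qquad(e^{-tr^2}-1)\,t^{-1-\alpha/2},
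\]
respectively. Since $\sum a_l=0$, the sum in the lemma is a nonzero constant multiple of $\int_0^\infty g(t)t^{-1-\alpha/2}dt$.

Let $t_0=8\log(2T)/\sigma^2$. For large $C_0$ we have $\sigma\ge4\delta$ and $t_0\delta^2\le1$. If $t\ge t_0$, then
\[
 \re g(t)\ge e^{-t\delta^2}-Te^{-t(\sigma-\delta)^2}\ge\tfrac12e^{-t\delta^2}.
\]
So the range $t\ge t_0$ contributes at least $ct_0^{-\alpha/2}$ to the real part of the integral. It now suffices to show that $\re g(t)\ge-\epsilon_0t/t_0$ for $t\le t_0$, where $\epsilon_0\to0$ as $C_0\to\infty$. Indeed, that range then contributes at least $-2\epsilon_0t_0^{-\alpha/2}/(2-\alpha)$.

In case (i), write $e^{-t|x-y|^2}=\langle e_x,e_y\rangle$ with unit vectors $e_x$ in a Hilbert space. Then $\norm{e_{x_l}-e_{y_l}}^2\le2t\delta^2$. With $w=\sum a_le_{x_l}$ and $w'=\sum a_le_{y_l}$,
\[
 \re g(t)=\re\langle w,w'\rangle\ge-\tfrac14\norm{w-w'}^2\ge-\tfrac12Tt\delta^2 ,
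\]
and $T\delta^2t_0\le8/C_0^2$.

In case (ii), let $\xi$ be a centred Gaussian vector with covariance $2tI$. Then
\[
 \re g(t)=\mathbb E\Bigl[\bigl|\textstyle\sum a_le^{-i\xi\cdot x_l}\bigr|^2\cos(\xi\cdot v)\Bigr]\ge-T\,\mathbb P(|\xi\cdot v|>1)\ge-2Te^{-1/(4t\delta^2)} .
\]
For $t\le t_0$ the last expression is at least $-16Te^{-1/(8t_0\delta^2)}t\delta^2$. Since $t_0\delta^2\le8/(C_0^2\log2T)$, this is at least $-t\delta^2$ for large $C_0$, which is the required bound.
\end{proof}

\subsection{Each ordering removes at most one dimension}
Write $Z^r$ for the open $r$-neighbourhood of $Z\subset\R^d$. For a finite set $Z$ and any $\Omega\subset\R^d$, let
\[
 \Hs_q(Z,\Omega;r)=H_q(Z^r\cup\Omega^r,\ \Omega^r)
\]
be the relative singular homology with coefficients modulo $2$.

\begin{definition}
A finite set $Z$ is \emph{$q$-thick on} $[r,R]$ if, for some $Z_0\subset Z$, some $\Omega$ and some $q'\ge q$, the map $\Hs_{q'}(Z_0,\Omega;r)\to\Hs_{q'}(Z_0,\Omega;R)$ induced by inclusion is nonzero.
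\end{definition}
Thus $Z$ looks at least $q$-dimensional between the scales $r$ and $R$. We use two facts repeatedly. First, a relative cycle carried by a subset $Z_1\subset Z_0$ that is nonzero in $\Hs_{q'}(Z_0,\Omega;R)$ is also nonzero in $\Hs_{q'}(Z_1,\Omega;R)$. Second, after subdivision every simplex of a cycle lies in $\Omega^r$ or in one of the cubes $\{z\}^r$, and simplices in $\Omega^r$ may be deleted. In the next three proofs we replace $Z$ by $Z_0$ and $q$ by $q'$. We let $\gamma$ be a relative $q$-cycle at scale $r$ that is still nonzero at scale $R$. We also put $\rho=\sqrt{rR}$.

\begin{lemma}[Unions]\label{lem:union}
If $Z_1\cup Z_2$ is $q$-thick on $[r,R]$, then $Z_1$ is $q$-thick on $[\rho,R]$ or $Z_2$ is $q$-thick on $[r,\rho]$.
\end{lemma}
\begin{proof}
The cycle $\gamma$ defines a class in $\Hs_q(Z_2,\Omega\cup Z_1;r)$. If this class is nonzero at scale $\rho$, the second alternative holds. Otherwise use the exact sequence of the triple
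\[
 \Omega^\rho\subset Z_1^\rho\cup\Omega^\rho\subset Z_1^\rho\cup Z_2^\rho\cup\Omega^\rho .
\]
It shows that at scale $\rho$ the class of $\gamma$ comes from $\Hs_q(Z_1,\Omega;\rho)$. That class survives to scale $R$.
\end{proof}

\begin{lemma}[Sweeps]\label{lem:sweep}
Let $Z$ be linearly ordered and $q$-thick on $[r,R]$, with $q\ge1$. For $w\in Z$, let $\Sigma(w)$ be the set of $z\in Z$ for which there are $z',z''\in Z$ within distance $2r$ of $z$ with $z'\le w\le z''$. Then some $\Sigma(w)$ is $(q-1)$-thick on $[r,\rho]$ or on $[\rho,R]$.
\end{lemma}
\begin{proof}
List $Z$ as $z_1<\dots<z_n$, and write $\gamma=\gamma_1+\dots+\gamma_n$ with $\gamma_t$ carried by $\{z_t\}^r$. Modulo $\Omega^r$ put
\[
 b_t=\partial(\gamma_1+\dots+\gamma_t)=\partial(\gamma_{t+1}+\dots+\gamma_n),\qquad b_0=b_n=0 .
\]
Every simplex of $b_t$ lies in $\{z_a\}^r\cap\{z_{a'}\}^r$ for some $a\le t<a'$. Hence $b_t$ is a relative $(q-1)$-cycle carried by $D_t^r$, where $D_t=\Sigma(z_t)\cap\Sigma(z_{t+1})$.

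Suppose that no $\Sigma(w)$ is $(q-1)$-thick on $[r,\rho]$. Then $b_t=\partial f_t$ modulo $\Omega^\rho$, for a chain $f_t$ in $D_t^\rho\cup\Omega^\rho$. Take $f_0=f_n=0$. Now
\[
 \gamma=\sum_{t=1}^n(\gamma_t+f_{t-1}+f_t).
\]
The $t$th term is a relative $q$-cycle at scale $\rho$, and it is carried by $\Sigma(z_t)^\rho\cup\Omega^\rho$. One of the terms is nonzero at scale $R$. The corresponding set $\Sigma(z_t)$ is $q$-thick, and so $(q-1)$-thick, on $[\rho,R]$.
\end{proof}

\begin{lemma}[Paths]\label{lem:path}
If $Z$ is $1$-thick on $[r,R]$, then $Z^r$ has a connected component of diameter greater than $R-r$.
\end{lemma}
\begin{proof}
Suppose not. Split $\gamma$ into relative cycles $\gamma_V$, one for each component $V$ of $Z^r$. If $V$ meets $\Omega^r$, then $V\subset\Omega^R$, and $\gamma_V$ vanishes at scale $R$. Otherwise $\gamma_V$ is an absolute cycle of positive degree. It lies in the convex set $\{z\}^R$ for any $z\in Z\cap V$, so it bounds there. Thus $\gamma$ vanishes at scale $R$, a contradiction.
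\end{proof}

\begin{lemma}\label{lem:induct}
Let $P$ be $h$-dense and let $6h\le r_0\le R_0\le\frac13$. Take any $m<d$ orderings of $P$. There are disjoint sets $X,Y\subset P$, a finite set $Z$, and $[r,R]\subset[r_0,R_0]$ such that
\begin{itemize}
\item $X$ and $Y$ are separated in each of the $m$ orderings;
\item every point of $Z$ is within $(2m+1)r$ of $X$ and of $Y$;
\item $Z$ is $(d-m)$-thick on $[r,R]$, and $R/r=(R_0/r_0)^{4^{-m}}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=0$, divide $[0,1]^d$ into congruent cubes of side between $5h$ and $10h$. The interior of each contains two points of $P$. Put one in $X$ and the other in $Y$, and let $Z$ be the set of centres. Let $\Omega$ be the complement of $[0,1]^d$. For $r_0\le t\le R_0$ we have
\[
 \Hs_d(Z,\Omega;t)=H_d\bigl(\R^d,\ \R^d\setminus[t,1-t]^d\bigr)\cong\mathbb Z/2 ,
\]
and the inclusions induce isomorphisms. So $Z$ is $d$-thick on $[r_0,R_0]$.

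Suppose that the statement holds for $m$ orderings, and take one more ordering $\pi$. For $z\in Z$ choose $x(z)\in X$ and $y(z)\in Y$ within $(2m+1)r$ of $z$. Order $Z$ by the position of $x(z)$ in $\pi$, breaking ties arbitrarily. Take $w$ from Lemma~\ref{lem:sweep}, and put $x_*=x(w)$.

Every $z\in\Sigma(w)$ is within $(2m+3)r$ of a point of $X$ that is $\le x_*$ in $\pi$, and of a point of $X$ that is $\ge x_*$. Split $\Sigma(w)$ into the part where $y(z)>x_*$ and the part where $y(z)<x_*$. By Lemma~\ref{lem:union}, one part is $(d-m-1)$-thick on a subinterval with ratio $(R/r)^{1/4}$. Take this part as the new $Z$.

For the first part, keep only the points of $X$ that are $\le x_*$ and the points of $Y$ that are $>x_*$. For the second part, keep the points of $X$ that are $\ge x_*$ and the points of $Y$ that are $<x_*$. The new $X$ and $Y$ are separated in $\pi$ and in the earlier orderings. The new $r$ is at least the old one, so the distance bound holds.
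\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $u=(h+\epsilon)^{1/8}$, which we may take as small as we like. Apply Lemma~\ref{lem:induct} with $m=d-1$, $r_0=u^2$ and $R_0=u$. Put $b=2$ if $\alpha\ge0$, and $b=2+2/|\alpha|$ if $\alpha<0$. Let
\[
 T=\lfloor u^{-\theta}\rfloor,\qquad\sigma=rT^b ,
\]
where $\theta>0$ is small in terms of $d,\alpha,\eta$. Since $R/r=u^{-4^{1-d}}$, we may assume that $\sigma T\le R/10$.

By Lemma~\ref{lem:path}, $Z^r$ has a component of diameter greater than $R/2$. On it, the distance from a fixed point takes every value in $[0,R/4]$. For $l=1,\dots,T$, pick a point of the component at distance $2\sigma l$, and pick $x_l\in X$ and $y_l\in Y$ within $2dr$ of it. Then
\[
 0<|x_l-y_l|\le\delta:=4d^{3/2}r,\qquad|x_l-x_{l'}|\ge\sigma\quad(l\neq l'),
\]
and all these points are within $C\sigma T\le Cu$ of each other. Let $W$ be the $T\times T$ matrix with entries $\sum_iA_i(x_l,y_{l'})$. By \eqref{eq:sep} it suffices to prove that $\operatorname{rank}W\ge T-1$.

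If $\alpha<0$, then (K2) shows that the diagonal entries of $W$ have modulus at least $cr^\alpha$. The other entries in a row have total modulus at most
\[
 CT\sigma^\alpha+T\epsilon\le CT^{-1}r^\alpha+T\epsilon .
\]
So $W$ is strictly diagonally dominant.

If $0\le\alpha<2$, let $a$ be a unit vector with $\sum a_l=0$. The constant $c_0$ drops out of $a^*Wa$, and Lemma~\ref{lem:pairs}(i) gives
\[
 |a^*Wa|\ge\frac{c\,\sigma^\alpha}{\log2T}-CT(\sigma T)^{\alpha+\eta}-T\epsilon .
\]
We have $u^2\le\sigma\le u$ and $\epsilon\le u^8$. Relative to the first term, the other two are at most $CT^{1+\alpha+\eta}u^\eta\log2T$ and $CTu^4\log2T$. Both tend to $0$ with $u$ when $\theta$ is small. So $W$ is injective on a hyperplane.
\end{proof}

\begin{remark}[Products near the identity]\label{rem:prod}
The number $d$ is also optimal for factorizations that stay near the identity. The factors of Section~\ref{sec:prod} do so. Indeed $\norm{B_n}\le2\kappa$ and $\norm{\Delta_n}\le2\norm{A-I}$, so $\norm{H_i-I}\le CL\norm{A-I}$ when $\kappa=2$ and $\norm{A-I}\le c/L$. Conversely, let $K$ be as in Theorem~\ref{thm:low}, and suppose that
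\[
 \norm{H_1\cdots H_{d-1}-(I+tK)}\le t^{3/2},\qquad\norm{H_i-I}\le t^{3/4}.
\]
Then $\sum_it^{-1}(H_i-I)$ is within $Ct^{1/2}$ of $K$. For small $h$ and $t$, some $H_i$ therefore has cut rank at least $(h+Ct^{1/2})^{-c}$.
\end{remark}

\subsection{One or two orderings}
We use Gromov's Gaussian waist theorem \cite{Gr03}; see also \cite{Kl}. Let $\mu_d$ be the standard Gaussian measure and $\mathbb B^d$ the Euclidean unit ball. For $1\le m\le d$ and every continuous $f:\R^d\to\R^m$, there is $t\in\R^m$ such that
\[
 \mu_d\bigl(f^{-1}(t)+r\mathbb B^d\bigr)\ge\mu_m(r\mathbb B^m)\qquad\text{for all }r>0 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $f_i(x)$ be the position of $x\in P$ in the $i$th ordering. Extend $f=(f_1,\dots,f_m)$ multilinearly over the cells of the grid. The Gaussian distribution function, applied in each coordinate and rescaled, maps $\R^d$ onto the interior of the convex hull of $P$. This map is $1$-Lipschitz and carries $\mu_d$ to the uniform measure. Applying the waist theorem to the composition gives a fibre $f^{-1}(t)$ whose $\frac1n$-neighbourhood has volume at least $cn^{-m}$. So the fibre meets at least $cn^{d-m}$ closed cells.

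Discard the at most $m2^d$ cells that have a vertex with $f_i=t_i$ for some $i$. Each remaining cell has vertices on both sides of the cut at $t_i$, for each $i$. It then has two vertices $x,y$ that are on opposite sides of \emph{all} $m$ cuts. For $m=1$ this is clear. For $m=2$, take two vertices separated by the first cut. If the second cut does not separate them, take a third vertex on its other side. The first cut separates this vertex from one of the two.

By pigeonholing, we keep a constant fraction of the pairs $(x,y)$ such that all have the same offset $y-x$ and all the $x$ lie on the same sides of the cuts. Thin them greedily so that the points $x$ are at least $\sigma=C\log N/n$ apart. This leaves $T\ge cn^{d-m}/\log^dN$ pairs. Lemma~\ref{lem:pairs}(ii) applies with $\delta=\sqrt d/n$, and its lower bound is at least $c/N$. The approximation error changes the quadratic form by at most $TN^{-3}\le N^{-2}$. So the corresponding submatrix of $\sum A_i$ has rank at least $T-1$, and \eqref{eq:sep} finishes the proof.
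\end{proof}

\subsection{Specific results for $1$D to $4$D}
Table~\ref{tab} combines \eqref{eq:cheb} with Theorems~\ref{thm:sum}, \ref{thm:low} and~\ref{thm:sharp}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Orderings & $1$D & $2$D & $3$D & $4$D\\\hline
$m=1$ & polylog & $N^{1/2}$ & $N^{2/3}$ & $N^{3/4}$\\\hline
$m=2$ & polylog & polylog & $N^{1/3}$ & $N^{1/2}$\\\hline
$m=3$ & polylog & polylog & polylog & between $N^{c}$ and $N^{1/4}$\\\hline
$m=4$ & polylog & polylog & polylog & polylog\\\hline
\end{tabular}
\caption{The smallest rank, up to logarithmic factors, of a sum of $m$ permuted HODLR matrices that approximates the matrix of $1/r$, $\log r$ or $r$ on the uniform grid with entrywise error $N^{-3}$.}\label{tab}
\end{table}

\section{Conclusion}
The one-dimensional weak admissibility condition extends to $d$ dimensions without change, provided that $d$ orderings are used. For uniformly analytic kernels this gives sums of $d$ HODLR matrices, and in the accretive case products of $d$ HODLR matrices together with a direct solver. For kernels satisfying (K2) on a grid, no shorter sum has polylogarithmic rank at inverse-polynomial accuracy.

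Several questions remain. The optimal exponent for $3\le m<d$ is not determined here. For products, we exclude fewer than $d$ factors only in the setting of Remark~\ref{rem:prod}. The ranks in Theorem~\ref{thm:prod} are polynomial in $\kappa$, so that theorem does not give small ranks for typical equations of the first kind. Finally, the constants grow quickly with $d$, the analysis assumes exact arithmetic, and no numerical experiments are reported.

\begin{thebibliography}{99}\small
\bibitem{AD} S.~Ambikasaran and E.~Darve, \emph{An $\mathcal O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices}, J. Sci. Comput., 57 (2013).
\bibitem{IFMM} S.~Ambikasaran and E.~Darve, \emph{The inverse fast multipole method}, arXiv:1407.1572.
\bibitem{BD} G.~Bell and A.~Dranishnikov, \emph{On asymptotic dimension of groups}, Algebr. Geom. Topol., 1 (2001).
\bibitem{BCR} G.~Beylkin, R.~Coifman, and V.~Rokhlin, \emph{Fast wavelet transforms and numerical algorithms I}, Comm. Pure Appl. Math., 44 (1991).
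\bibitem{BKT} A.~Bikeev, A.~Kupavskii, and M.~Turevskii, \emph{Tree covers of size 2 for the Euclidean plane}, arXiv:2508.16875.
\bibitem{Chan} T.~M. Chan, \emph{Approximate nearest neighbor queries revisited}, Discrete Comput. Geom., 20 (1998).
\bibitem{CK} B.~Chervonenkis and A.~Kupavskii, \emph{The minimum size of a Euclidean tree cover}, arXiv:2612.47602.
\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984).
\bibitem{EG} Y.~Eidelman and I.~Gohberg, \emph{On a new class of structured matrices}, Integral Equations Operator Theory, 34 (1999).
\bibitem{ETC} \emph{Euclidean tree covers: sparse cover and Assouad--Nagata dimension}, arXiv:2612.50895.
\bibitem{Gr83} M.~Gromov, \emph{Filling Riemannian manifolds}, J. Differential Geom., 18 (1983).
\bibitem{Gr03} M.~Gromov, \emph{Isoperimetry of waists and concentration of maps}, Geom. Funct. Anal., 13 (2003).
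\bibitem{HHKL} J.~Haah, M.~B. Hastings, R.~Kothari, and G.~H. Low, \emph{Quantum algorithm for simulating real time evolution of lattice Hamiltonians}, in Proc. FOCS, 2018.
\bibitem{Hack} W.~Hackbusch, \emph{Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.
\bibitem{HKK} W.~Hackbusch, B.~N. Khoromskij, and R.~Kriemann, \emph{Hierarchical matrices based on a weak admissibility criterion}, Computing, 73 (2004).
\bibitem{KA1} R.~Khan and S.~Ambikasaran, \emph{New algebraic fast algorithms for $N$-body problems in two and three dimensions}, arXiv:2309.14085.
\bibitem{KA2} R.~Khan and S.~Ambikasaran, \emph{New hierarchical matrices for fast kernel matrix-vector products with applications to Gaussian processes and kernel ridge regression}, arXiv:2610.40195.
\bibitem{KKA} R.~Khan, V.~A. Kandappan, and S.~Ambikasaran, \emph{HODLR$d$D: A new black-box fast algorithm for $N$-body problems in $d$-dimensions with guaranteed error bounds}, arXiv:2209.05819.
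\bibitem{Kl} B.~Klartag, \emph{Convex geometry and waist inequalities}, Geom. Funct. Anal., 27 (2017).
\bibitem{MHDY} V.~Minden, K.~L. Ho, A.~Damle, and L.~Ying, \emph{A recursive skeletonization factorization based on strong admissibility}, Multiscale Model. Simul., 15 (2017).
\bibitem{NW} F.~J. Narcowich and J.~D. Ward, \emph{Norms of inverses and condition numbers for matrices associated with scattered data}, J. Approx. Theory, 64 (1991).
\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi, \emph{Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, Multiscale Model. Simul., 19 (2021).
\bibitem{TW} J.~Tausch and J.~White, \emph{Multiscale bases for the sparse representation of boundary integral operators on complex geometry}, SIAM J. Sci. Comput., 24 (2003).
\bibitem{Xia} J.~Xia, \emph{Multi-layer hierarchical structures}, CSIAM Trans. Appl. Math., 2 (2021).
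\end{thebibliography}
\end{document}
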